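\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\pub}{\mathrm{pub}}
\newcommand{\priv}{\mathrm{priv}}
\newcommand{\rnd}{\mathrm{rnd}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}

\title{Multicalibrating Large and Small Groups Together\\ Costs as Much as Closeness Testing}
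\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multicalibration error is normalized in two standard ways. The mass-weighted guarantee asks that the Expected Calibration Error (ECE) on each group, multiplied by the mass of the group, be at most $\eps$. The conditional guarantee asks that the ECE be at most $\beta$ on each group of mass at least $\gamma$. For polynomially many groups, these cost $\widetilde\Theta(\eps^{-3})$ and $\widetilde\Theta(\gamma^{-1}\beta^{-3})$ samples. We prove that a single randomized predictor with both guarantees costs
\[
\widetilde\Theta\!\left(\frac1{\eps^3}+\frac1\gamma\left(\frac1{\beta^3}+\frac1{\eps^{1/2}\beta^2}+\frac1{\eps^{2/3}\beta^{4/3}}\right)\right)
\]
samples, for arbitrarily overlapping groups. The last two terms are the sample complexity of \emph{testing} whether two distributions on $1/\eps$ points are equal or $\beta$-far. Existing analyses pay $\eps^{-1}\beta^{-2}$ instead, the cost of \emph{learning} such distributions. In particular, a predictor that attains the minimax rate $n^{-1/3}$ on $n$ samples can give groups with as few as $\sqrt n$ samples the conditional error they would get with no mass-weighted requirement, and can give nontrivial conditional error to groups with about $n^{2/9}$ samples. Both thresholds are tight up to logarithmic factors. The upper bound is information-theoretic. It uses a group's miscalibration as a signal that allows predictions to be coarsened without bias.
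\end{abstract}

\tableofcontents

\section{Introduction}

\paragraph{Two normalizations of multicalibration.}
Multicalibration \cite{HKRR} asks a predictor to be calibrated on each member of a family $G$ of possibly overlapping groups. Let $Q$ predict $v$ at context $x$ with probability $Q_x(v)$. Its error on a group $g$ under a distribution $P$ is
\[
\Err_P(Q;g):=\sum_v\bigl|\E[g(X)\,Q_X(v)\,(v-Y)]\bigr|.
\]
Recent minimax results concern the \emph{mass-weighted} requirement $\Err_P(Q;g)\le\eps$. It is demanding for large groups and vacuous for groups of mass $P(g)\le\eps$. The original definition in \cite{HKRR} measures error relative to the group and assumes a minimum mass. In terms of ECE, this \emph{conditional} requirement reads $\Err_P(Q;g)\le\beta P(g)$ whenever $P(g)\ge\gamma$. It is natural to want both. A risk score should be very accurate on the main segments of a population, and reasonably accurate at each small clinic that uses it.

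\paragraph{Prior work on sample complexity.}
Collina, Lu, Noarov and Roth \cite{CLNR} proved that the mass-weighted guarantee costs $\widetilde\Theta(\eps^{-3})$ samples. Placing their hard instance on a subpopulation shows that the conditional guarantee costs $\widetilde\Omega(\gamma^{-1}\beta^{-3})$. Their upper bound runs the online algorithm of \cite{NRRX} on a grid of $K$ values. If one keeps track of $P(g)$ in that analysis, it gives error $\widetilde O\bigl(P(g)/K+\sqrt{KP(g)/n}+K/n\bigr)$ from $n$ samples. Taking $K\approx1/\eps$ or $K\approx1/\beta$ is optimal for either guarantee alone. To get both when $\eps\le\beta$, one takes $K\approx1/\eps$ and pays $\eps^{-1}\beta^{-2}$ samples per small group. We know of no better bound in the literature.

\paragraph{Our contributions.}
The lower bound of \cite{CLNR} works by showing that a group family can forbid coarsening, so that every multicalibrated predictor uses about $1/\eps$ values. A small group that is spread across the population inherits all of these values, although $1/\beta$ values would serve it better. This leads to our question:
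\begin{center}
\emph{How many samples does a small group need\\ when the large groups dictate the resolution of the predictor?}
\end{center}
We answer it up to polylogarithmic factors. The two guarantees together can cost polynomially more than the sum of their separate costs. However, a small group does not need enough data to estimate its bias at each of the $1/\eps$ values. It only needs enough to detect that such a bias exists. Table~\ref{tab:rates} compares the bounds.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|}
\hline
Source & Samples for both guarantees ($\eps\le\beta$)\\
\hline
\multicolumn{2}{|c|}{\textbf{Lower Bounds}}\\
\hline
Derived from \cite{CLNR} & $\widetilde\Omega\bigl(\eps^{-3}+\gamma^{-1}\beta^{-3}\bigr)$\\
\textbf{This paper} & $\Omega\bigl(\eps^{-3}+\gamma^{-1}(\beta^{-3}+\eps^{-1/2}\beta^{-2}+\eps^{-2/3}\beta^{-4/3})\bigr)$\\
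\hline
\multicolumn{2}{|c|}{\textbf{Upper Bounds}}\\
\hline
Derived from \cite{NRRX,CLNR} & $\widetilde O\bigl(\eps^{-3}+\gamma^{-1}\eps^{-1}\beta^{-2}\bigr)$\\
\textbf{This paper} & $\widetilde O\bigl(\eps^{-3}+\gamma^{-1}(\beta^{-3}+\eps^{-1/2}\beta^{-2}+\eps^{-2/3}\beta^{-4/3})\bigr)$\\
\hline
\end{tabular}
\caption{Mass-weighted error $\eps$ on all groups together with conditional error $\beta$ on groups of mass at least $\gamma$. All rows allow randomized predictors. The earlier papers do not study this combination, and their rows record what their arguments give.}
\label{tab:rates}
\end{table}

\subsection{Our Results}

Throughout, let
\[
N_\star(\eps,\beta):=\beta^{-3}+\eps^{-1/2}\beta^{-2}+\eps^{-2/3}\beta^{-4/3},
\qquad
n_\star(\eps,\beta,\gamma):=\eps^{-3}+N_\star(\eps,\beta)/\gamma .
\]
For comparison, testing whether two unknown distributions on $m$ points are equal or $\beta$-far in $\ell_1$ takes $\Theta(m^{1/2}\beta^{-2}+m^{2/3}\beta^{-4/3})$ samples \cite{CDVV}.

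\begin{enumerate}
\item \textbf{Lower bound (Theorem~\ref{thm:lower}).} Every learner that meets both guarantees needs $\Omega(n_\star)$ samples. The bound uses polynomially many groups, loses no logarithms, and applies to randomized predictors.

\item \textbf{Matching upper bound (Theorem~\ref{thm:upper}).} For every finite family $G$, some learner meets both guarantees with $n_\star\cdot\mathrm{polylog}(|G|/(\eps\beta\gamma))$ samples. Nothing is assumed about the distribution or about how the groups intersect. This is our main technical result. For constant $\beta$, a small group needs only $\widetilde O(\eps^{-2/3})$ samples, far fewer than the number of values that may be predicted on it.

\item \textbf{Small groups at the minimax rate.} Fix $n$ and require the optimal mass-weighted error $\eps=\widetilde\Theta(n^{-1/3})$. Choose $\gamma$ and put $N=\gamma n$. Solving the two bounds for $\beta$ shows that the best conditional error is, up to polylogarithmic factors,
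\[
\beta=\begin{cases}
N^{-1/3}, & N\ge n^{1/2},\\
n^{1/12}N^{-1/2}, & n^{1/3}\le N\le n^{1/2},\\
n^{1/6}N^{-3/4}, & n^{2/9}\le N\le n^{1/3},\\
1, & N\le n^{2/9}.
\end{cases}
\]
The fixed-grid analysis gives $n^{1/6}N^{-1/2}$. That matches $N^{-1/3}$ only when $N\approx n$, and is vacuous for $N\le n^{1/3}$.
\end{enumerate}

Our learner comes from the minimax theorem, and we make no claim about its running time.

\subsection{Lower Bound Proof Overview}

\paragraph{The hard instance.} The population consists of about $1/\gamma$ blocks. Each block carries the same staircase of $m\approx1/\eps$ label means. As in \cite{CLNR}, the large groups force a valid predictor to follow the staircase, and it must then do so on most blocks.

\paragraph{A valid learner is a tester.} Pick a block at random and shift each of its means by $\pm\Theta(\beta)$. A predictor that still follows the staircase there violates the conditional guarantee. The learner must therefore notice the shift. This takes $\sqrt m/\beta^2$ samples from the block, or $m^{2/3}/\beta^{4/3}$ if unknown heavy contexts disguise the informative collisions.

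\subsection{Upper Bound Proof Overview}

Suppose a test finds that a small group is miscalibrated on a fine grid. There is too little data to correct each value. Rounding to a coarse grid would help the small group, but it would bias the large groups. The proof resolves this conflict in three steps.

\paragraph{Step 1: Information permits coarsening without bias.}
By the minimax theorem we may assume that $P$ is drawn from a known prior. We process a stream of examples online, and hold a \emph{private sample} apart from the public history. Suppose that consulting it is expected to move the posterior mean at $x$ by about $s$. On any grid of spacing at most $s$, we can then tilt randomized rounding toward the private information so that the label's mean, given the rounded value, is exactly that value (Lemma~\ref{lem:dither}). We use spacing about $s^2/\beta$, clipped to $[\eps,\beta]$. Fine grids are thus used only where the private sample is expected to say little.

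\paragraph{Step 2: Miscalibration is information.}
If a small group has bias $\beta$ on a fine grid, the signs of its residuals in the private sample are weakly correlated with its true biases. The private sample is then informative on the group, so Step~1 would not have chosen such a fine grid. This argument needs the private sample to stay nearly independent of the history. On the other hand, the rounding errors in Step~1 concentrate only if the history learns about them. We publish a sparse unbiased sketch of these errors, at a rate that meets both needs (Lemmas~\ref{lem:martingale} and~\ref{lem:alarms}).

\paragraph{Step 3: From most groups to every group.}
Step~2 holds only on average over groups. An auditor therefore runs a closeness test for each small group on a separate sample, and raises random alarms. After an alarm we abstain on the group, and the abstained mass is handled in a later phase. A context that is still active has never been involved in an alarm. Little has leaked about its audit data, so the tests remain valid however the groups overlap (Lemma~\ref{lem:audit}). Step~2 shows that each phase abstains on at most half of the remaining mass in expectation.

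\subsection{Additional Related Work}

\paragraph{Multicalibration rates.}
Noarov and Roth \cite{NR} obtain the mass-weighted guarantee with a deterministic predictor and $\widetilde O(\eps^{-3}+\eps^{-2}\log|G|)$ samples. Other recent work treats ERM oracles and swap multicalibration \cite{Oko}, multilevel properties \cite{LBPK}, online lower bounds \cite{CLNRon}, and online rates that adapt to the instance \cite{HMRZ}. Lu, Noarov and Roth \cite{LNR} use randomized coarsening to obtain calibrated multiaccuracy from $\widetilde O(\eps^{-5/2})$ samples. Their rounding biases cancel across the whole population. Ours must cancel within every group, which is why we need private information.

\paragraph{Sources of the techniques.}
The idea of forcing fine predictions on a staircase is from \cite{CLNRon,CLNR}. Masking collisions by heavy points is the standard obstruction in closeness testing \cite{BFRSW,CDVV}, and our calculation follows the approach of \cite{DK}. Our test statistic is a variant of the one in \cite{DGKPP}. Testing the calibration of a \emph{given} predictor was related to two-sample testing in \cite{TCal}. Proving calibration through a Bayesian forecaster and the minimax theorem is due to Hart \cite{Hart}. The auditor is modeled on differentially private set cover \cite{GLMRT}. Its analysis uses the link between privacy and adaptive data analysis \cite{DFHPRR}, in the posterior form of \cite{JLNRSS}; that link was already used for multicalibration in \cite{HKRR}. Bounding selection bias by mutual information follows \cite{RZ}.

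\section{Preliminaries}

\subsection{Predictors and learners}

Let $P$ be a distribution on $\cX\times[0,1]$ and let $G$ be a finite family of binary groups. We identify groups with subsets of $\cX$ and write $P(g):=\Pbb(X\in g)$. A \emph{predictor} $Q$ assigns to each $x$ a probability distribution $Q_x$ on a common finite subset of $[0,1]$, and $V\sim Q_X$ denotes its prediction. A \emph{partial predictor} may have total mass $|Q_x|<1$, in which case it abstains with the remaining probability. The formula for $\Err_P(Q;g)$ applies to both. It is convex and subadditive in $Q$.

\begin{definition}[$(\eps,\beta,\gamma)$-multicalibration]
A predictor $Q$ is \emph{$(\eps,\beta,\gamma)$-multicalibrated} if
\[
\Err_P(Q;g)\le\eps\ \text{ for all } g\in G,
\qquad
\Err_P(Q;g)\le\beta P(g)\ \text{ for all } g\in G \text{ with } P(g)\ge\gamma .
\]
A possibly randomized learner, given $G$, the parameters and i.i.d.\ samples, is \emph{valid for $G$} if for every $P$ its output is $(\eps,\beta,\gamma)$-multicalibrated with probability at least $2/3$.
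\end{definition}

\subsection{Probabilistic tools}

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. The upper bound uses four known facts.

\begin{enumerate}
\item[(T1)] \emph{Freedman's inequality with peeling} \cite[Section~4.2]{CLNR}. Let $(\cK_t)$ be a filtration, and let $\xi_t$ be $\cK_{t+1}$-measurable with $|\xi_t|\le b$ for $t\le n$. For $L\ge1$, with probability $1-O(\log (2n))e^{-L}$,
\[
\Bigl|\sum_t\bigl(\xi_t-\E[\xi_t\mid\cK_t]\bigr)\Bigr|\lesssim\Bigl(L\sum_t\E[\xi_t^2\mid\cK_t]\Bigr)^{1/2}+bL .
\]
\item[(T2)] \emph{Lipschitz functions of a Poisson process.} Let $S$ be a Poisson process with finite intensity $\nu$. Suppose $|f(S+z)-f(S)|\le b\ind{z\in\Omega_0}$ for all $S$ and $z$, where $S+z$ denotes $S$ with the point $z$ added. Then $\log\E e^{a(f-\E f)}\le2\nu(\Omega_0)a^2b^2$ for $|a|\le1/b$ \cite{Wu}. For bounded $f$ and $\ell$, the covariance identity in \cite[Chapter~20]{LP} gives
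\[
|\mathrm{Cov}(f(S),\ell(S))|\le b\int_{\Omega_0}\E|\ell(S+z)-\ell(S)|\,\nu(dz).
\]
\item[(T3)] \emph{Finner's inequality} \cite{Finner}. If $\varphi_j\ge0$ are functions of independent variables, and each variable affects at most $L$ of them, then $\E\prod_j\varphi_j\le\prod_j(\E\varphi_j^L)^{1/L}$.
\item[(T4)] \emph{The Donsker--Varadhan inequality.} $\E\,\Phi(A,B)\le I(A;B)+\log\E\,e^{\Phi(A,B')}$, where $B'$ is a copy of $B$ independent of $A$.
\end{enumerate}

\section{Lower Bounds}

\begin{theorem}[Lower Bound]\label{thm:lower}
There are absolute constants $c,c_0>0$ with the following property. For all $\eps,\beta,\gamma\in(0,c_0]$ there is a family $G$ of $O(\gamma^{-1}\eps^{-2}+\beta^{-2})$ binary groups such that every learner that is valid for $G$ uses at least $c\,n_\star(\eps,\beta,\gamma)$ samples.
\end{theorem}

\subsection{The hard group family}

\begin{definition}[The family $G_{m,k}$]
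The contexts are the pairs $(i,j)\in[m]\times[k]$ and one dummy context that lies in no group. Let $A_j:=[m]\times\{j\}$ be the $j$th \emph{block}, and let $A_0:=[m]\times[k]$. Let $\Sigma$ be a multiset of $O(m^2)$ vectors in $\{\pm1\}^m$ such that the coordinates of a uniform $\sigma\in\Sigma$ are unbiased and $4$-wise independent \cite{ABI}. For each $0\le j\le k$, the family $G_{m,k}$ contains $A_j$ and the two halves $\{(i,j')\in A_j:\sigma_i=\pm1\}$ for every $\sigma\in\Sigma$.
\end{definition}

The next lemma plays the role of the prediction-error bound in \cite[Section~3.3]{CLNR}. It uses more groups, and in exchange allows any marginal distribution and loses no logarithm. Write $I$ for the first coordinate of $X$.

\begin{lemma}[Multicalibration prevents coarsening]\label{lem:anti}
Let $Q$ be $(\eps,\beta,\gamma)$-multicalibrated for $G_{m,k}$. Fix $A\in\{A_0,\dots,A_k\}$ and define $b_v\in\mathbb R^m$ by $b_v(i):=\E[\ind{X\in A,\,I=i}\,Q_X(v)(v-Y)]$.
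\begin{enumerate}
\item[(a)] We have $\sum_v\|b_v\|_2\le6\eps$. If $P(A)\ge2\gamma$, then also $\sum_v\|b_v\|_2\le6\beta P(A)$.
\item[(b)] If $\E[Y\mid X]=t_I$ on $A$, where $|t_i-t_{i'}|\ge\Delta$ for $i\ne i'$, then
\[
\E\bigl[\ind{X\in A}\min\{|V-t_I|,\Delta\}\bigr]\le3\sum_v\|b_v\|_2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $\sigma$ and let $g$ be the heavier of the two halves of $A$ that it defines. Since $\sigma_I\mathbf 1_A=\pm(2g-\mathbf 1_A)$,
\[
\sum_v|\langle\sigma,b_v\rangle|\le2\Err_P(Q;g)+\Err_P(Q;A).
\]
This is at most $3\eps$, and at most $3\beta P(A)$ if $P(A)\ge2\gamma$. For uniform $\sigma\in\Sigma$, the variable $Z=\langle\sigma,b_v\rangle$ has $\E Z^2=\|b_v\|_2^2$ and $\E Z^4\le3\|b_v\|_2^4$. H\"older's inequality gives $\E|Z|\ge\|b_v\|_2/\sqrt3$. Now average over $\sigma$.

(b) The left side equals $\sum_v\sum_i|b_v(i)|\min\{1,\Delta/|v-t_i|\}$. By separation, $\sum_i\min\{1,\Delta/|v-t_i|\}^2\le2(1+\pi^2/6)<9$ for each $v$. Apply Cauchy--Schwarz in $i$.
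\end{proof}

\subsection{The cost of each guarantee alone}

The following bounds are those of \cite{CLNR} up to logarithms. We include the short proof so that Theorem~\ref{thm:lower} loses none.

\begin{proposition}[Estimation terms]\label{prop:est}
For suitable $m=\Theta(1/\eps)$, a valid learner for $G_{m,1}$ needs $n\gtrsim\eps^{-3}$ samples. For suitable $m=\Theta(1/\beta)$, it needs $n\gtrsim\gamma^{-1}\beta^{-3}$.
\end{proposition}

\begin{proof}
Let $(r,a)$ be $(\eps,1)$ or $(\beta,2\gamma)$. Put $m=\lfloor1/(1440r)\rfloor$ and $\Delta=1/(4m)$. Spread mass $a$ uniformly on $A_1$, and put the rest on the dummy context with label $0$. For $\theta\in\{0,1\}^m$, give context $(i,1)$ a Bernoulli label with mean $t_i=\frac14+(2i-1+\theta_i)\Delta$.

If the learner succeeds, Lemma~\ref{lem:anti} gives $\frac1m\sum_i\E_{V\sim Q_{(i,1)}}\min\{|V-t_i|,\Delta\}\le18r$. Estimate $\theta_i$ by the bit that minimizes the $i$th term. The two candidate values of this term sum to at least $\Delta$, so each wrong bit contributes at least $\Delta/2$. Hence at most a fraction $36r/\Delta\le0.1$ of the bits are wrong on success, and the expected fraction of wrong bits is at most $0.4$.

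Flipping one bit changes the law of the sample by at most $na/(3m^3)$ in KL divergence. By Assouad's lemma and Pinsker's inequality, the expected fraction of wrong bits is at least $\frac12(1-\sqrt{na/(6m^3)})$ for some $\theta$. Thus $n\gtrsim m^3/a$.
\end{proof}

\subsection{A valid learner is a closeness tester}

\begin{proposition}[Testing terms]\label{prop:test}
Let $\eps\le\beta$, $m=\lfloor10^{-8}/\eps\rfloor$ and $k=\lfloor1/(400\gamma)\rfloor$. A valid learner for $G_{m,k}$ needs $n\gtrsim k\,(m^{1/2}\beta^{-2}+m^{2/3}\beta^{-4/3})$ samples.
\end{proposition}

\begin{proof}
Put $\Delta=1/(2m)$, $t_i=\frac14+i\Delta$ and $\alpha=10^8\beta$. For small $c_0$ we have $\Delta\le\alpha\le\frac14$. Since a learner can ignore samples, we may assume $n\ge200$. Put $N=2n/k$ and $\lambda=N/m$. Suppose, for a small constant $c_1$, that
\[
N\le c_1\max\{m^{1/2}\alpha^{-2},\,m^{2/3}\alpha^{-4/3}\}.
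\]
If $N\le c_1m^{1/2}\alpha^{-2}$, set $h=0$. Otherwise set $h=\lambda$. In the second case $N=N^3/N^2\le c_1m$, so $h\le c_1$.

\emph{Two experiments.} Independently make each context $(i,j)$ \emph{heavy}, with intensity $1$, with probability $h$. Otherwise it is \emph{light}, with intensity $\lambda$. Let $J\in[k]$ be uniform. Let $T$ be the total intensity and $T_J$ that of block $J$, so that $T\ge kN$, $T_J\ge N$, $\E T\le2kN$ and $\E T_J\le2N$. The marginal of $P$ is the intensity divided by $T$. In the \emph{null} experiment, labels at $(i,j)$ are $\Ber(t_i)$. In the \emph{alternative}, each light context $(i,J)$ has labels $\Ber(t_i\pm\alpha)$ instead, with an independent uniform sign for each $i$.

Draw a Poisson number of examples at each context, with mean equal to its intensity. Give the learner the first $n$ of them in random order. These are i.i.d.\ from $P$. There are too few with probability at most $0.01$, in which case we output a fixed predictor.

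\emph{The experiments are indistinguishable.} Given $J$, the observations at different contexts are independent, and their laws differ only in block $J$. Let $a=\alpha^2/(t_i(1-t_i))\le6\alpha^2$. The $\chi^2$-divergence of the alternative from the null, for $r$ labels at a light context, is $\chi_r=\frac12((1+a)^r+(1-a)^r)-1$. Writing $\pi_\lambda$ for the Poisson mass function, the divergence for the whole observation at $(i,J)$ is
\[
\sum_{r\ge0}\frac{\bigl((1-h)\pi_\lambda(r)\bigr)^2}{(1-h)\pi_\lambda(r)+h\pi_1(r)}\,\chi_r\le
\begin{cases}
\cosh(\lambda a)-1\lesssim\lambda^2\alpha^4, & h=0,\\[2pt]
\lambda^{-1}e^{1+\lambda^2}(\cosh(\lambda^2a)-1)\lesssim\lambda^3\alpha^4, & h=\lambda .
\end{cases}
\]
The sum over the $m$ contexts is $O(c_1^2)$ in both cases. For small $c_1$, the two laws of $(J,Q)$ are therefore within $0.01$ in total variation.

\emph{Under the null, $Q$ follows the staircase.} Let $z_j=\frac1m\sum_iQ_{(i,j)}(\{v:|v-t_i|\ge\Delta/2\})$. With probability at least $2/3-0.02$, the learner succeeds and $T\le200kN$. Each $(i,j)$ then has mass at least $1/(200km)$, and Lemma~\ref{lem:anti} for $A_0$ gives
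\[
\frac\Delta2\cdot\frac1{200k}\sum_jz_j\le18\eps,\qquad\text{so}\qquad\frac1k\sum_jz_j\le10^{-3}.
\]
Since $J$ is independent of everything else under the null, $\Pbb(z_J\le0.1)\ge2/3-0.03$.

\emph{Under the alternative, this is a failure.} Here $\Pbb(z_J\le0.1)\ge2/3-0.04$. By Markov's inequality, with probability at least $0.97$ we have $T\le200kN$ and $T_J\le200N$, and at least half of block $J$ is light. Suppose all of these events hold. Then $P(A_J)\ge1/(200k)\ge2\gamma$. Each $v$ is at distance less than $\Delta/2$ from at most one $t_i$. Keeping only that coordinate of the vector $b_v$ for $A_J$, and only light contexts, gives
\[
\sum_v\|b_v\|_2\ge\frac\lambda T\cdot0.4m\cdot\frac\alpha2\ge\frac{\alpha}{1000}P(A_J)>6\beta P(A_J).
\]
By Lemma~\ref{lem:anti}(a), $Q$ is not multicalibrated. The learner thus fails with probability at least $2/3-0.08>1/3$ on average over $P$, a contradiction.
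\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

It suffices to match the largest of the four terms of $n_\star$. Proposition~\ref{prop:est} covers the first two, and Proposition~\ref{prop:test} covers the last two when $\eps\le\beta$. When $\eps>\beta$, the last two are at most $\gamma^{-1}\beta^{-3}$. Finally, $|G_{m,k}|=O(km^2)$. \qed

\section{Upper Bounds}

\begin{theorem}[Upper Bound]\label{thm:upper}
There is an absolute constant $C$ such that for all $\eps,\beta,\gamma\in(0,1/2]$ and every finite family $G$ of binary groups, there is a learner that is valid for $G$ and uses at most
\[
C\,n_\star(\eps,\beta,\gamma)\,\log^C\!\bigl(|G|/(\eps\beta\gamma)\bigr)
\]
samples.
\end{theorem}

\subsection{Setting and the guarantee of one phase}\label{sec:setting}

Until Section~\ref{sec:finish} we work in the following setting. The numbers $\eps\le\beta\le1/2$ are powers of two, and $n$ is an integer with
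\begin{equation}\label{eq:sizes}
n\ge\eps^{-3},\qquad N:=\gamma n\ge N_\star(\eps,\beta).
\end{equation}
The set $\cX$ is finite, and $G_0\subseteq G$ is a nonempty subfamily of \emph{small groups}. A dummy context $\bot\notin\cX$ lies in no group. A distribution $P$ on $(\cX\cup\{\bot\})\times\{0,1\}$ is \emph{admissible} if $P(g)\le\gamma$ for all $g\in G_0$.

Let $L:=\lceil C_0\log(n|G|)\rceil$ for a large absolute constant $C_0$. A quantity is \emph{negligible}, written $\negl$, if it is at most $(n|G|)^{O(1)}e^{-\Omega(L)}$. We choose $C_0$ so that all such quantities below are at most $n^{-10}$.

\begin{proposition}[One phase]\label{prop:phase}
Let $P$ be drawn from a known, finitely supported prior on admissible distributions, and let $\pi:=\E\,P(\cX)$. There is a procedure that uses $n+\Poi(4n)$ samples and outputs a partial predictor $R$ on $\cX$, with values in $\eps\mathbb Z\cap[0,1]$, such that:
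\begin{enumerate}
\item[(a)] except with negligible probability, $\Err_P(R;g)\lesssim L^2\eps$ for all $g\in G$, and $\Err_P(R;g)\lesssim L^6\beta\gamma$ for all $g\in G_0$;
\item[(b)] $\E\sum_{x\in\cX}P(x)(1-|R_x|)\le\pi/2+\negl$.
\end{enumerate}
\end{proposition}

Here and in the proof, $\Pbb$ and $\E$ include the draw of $P$. The symbol $\E_P$ integrates only over a new example $(X,Y)\sim P$, with everything else held fixed.

\subsection{Constructing the partial predictor}

The procedure uses three data sets, which are independent given $P$. The first is a \emph{stream} $(X_t,Y_t)_{t\le n}$ of i.i.d.\ examples. The \emph{private sample} $S$ and the \emph{audit sample} $S'$ are Poisson processes of points
\[
z=(x,y,\omega,i)\in\cX\times\{0,1\}\times[0,1]\times\{1,2\},
\]
each with intensity $nP\otimes\text{Lebesgue}\otimes\text{counting}$. The mark $\omega$ supplies random bits, and $i$ splits the sample into two halves. Each process can be generated from $\Poi(2n)$ examples.

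There are $n$ rounds. Round $t$ publishes $(X_t,Y_t)$, a \emph{message} $r_t$, and a set of small groups that raise an \emph{alarm}. Let $\cH_t$ be everything published before round $t$, and let $\cF_t:=\sigma(\cH_t,P,S,S')$. Given $\cF_t$, the example $(X_t,Y_t)$ has law $P$. The \emph{active set} $U_t$ is $\cX$ minus the groups that raised an alarm before round $t$.

A \emph{scale} is a number $\delta\in\{\eps,2\eps,4\eps,\dots,\beta\}$. A \emph{cell} is a pair $u=(\delta,v)$ with $v\in\delta\mathbb Z\cap[0,1]$. Scales and cells with $\delta<\beta$ are \emph{fine}. There are at most $L$ scales, and at most $2/\delta$ cells of scale $\delta$. Set
\[
\theta:=\min\{1/\eps,\beta N\},\qquad
\tau_\delta:=\max\{\sqrt N,N\sqrt{\beta\delta}\},\qquad
\tau:=\tau_\eps,\qquad
\rho:=\frac{\tau^2}N=\frac{\beta N}\theta,\qquad
\eta:=\frac1{100L^3}.
\]
Then $\theta\ge1$ and $1\le\rho\le\tau$. Round $t$ has three steps.

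\paragraph{Forecast.} For $x\in U_t$, define the public and private posterior means
\[
\mu_t(x):=\E[Y_t\mid\cH_t,X_t=x],\qquad\mu'_t(x):=\E[Y_t\mid\cH_t,S,X_t=x].
\]
Contexts of conditional probability zero have $P(x)=0$ almost surely, and we treat them arbitrarily. Dropping $t$ and $x$ from the notation, let
\[
s:=\E[(\mu'-\mu)_+\mid\cH_t,X_t=x],\qquad Z:=\ind{\mu'>\mu}-\Pbb(\mu'>\mu\mid\cH_t,X_t=x).
\]
Let $\delta=\delta_t(x)$ be the largest scale with $\sqrt{\beta\delta}\le s$, or $\delta=\eps$ if there is none. Write $\mu=p_-v_-+p_+v_+$ as a convex combination of adjacent points $v_-<v_+$ of $\delta\mathbb Z\cap[0,1]$. Put $\lambda:=p_-p_+\delta/s$ if $s\ge\sqrt{\beta\eps}$, and $\lambda:=0$ otherwise. On the two cells $u_\pm=(\delta,v_\pm)$, define
\[
p_t(u_\pm\mid x):=p_\pm,\qquad q_t(u_\pm\mid x):=p_\pm\pm\lambda Z .
\]
Since $\lambda\le p_-p_+\sqrt{\delta/\beta}$, both are probability distributions. Both are set to zero for $x\notin U_t$. Note that $\mu_t$, $s_t$, $\delta_t$ and $p_t$ depend only on $\cH_t$, whereas $q_t$ also depends on $S$.

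\paragraph{Message.} For $u=(\delta,v)$, define the rounding error
\[
e_t(u\mid x):=p_t(u\mid x)(v-\mu_t(x))+(q_t-p_t)(u\mid x)(v-\mu'_t(x)).
\]
We have $\|e_t(\cdot\mid x)\|_1\le\delta/2+2\lambda\le1$. For each $u$, with probability $|e_t(u\mid X_t)|/\theta$, let $r_t$ be the unit vector at $u$ times $\sgn e_t(u\mid X_t)$. With the remaining probability let $r_t=0$. Thus $\theta r_t$ is an unbiased estimate of $e_t(\cdot\mid X_t)$.

\paragraph{Audit.} Use the mark $\omega$ to give each point $(x,y,\omega,i)$ with $x\in U_t$ a cell with law $p_t(\cdot\mid x)$ and, independently, a sign in $\{\pm1\}$ with mean $\mu_t(x)-y$. Given $\cH_t$, this is a fixed function of the point. For $A\subseteq U_t$ and a sample $T$, let $a^i_u$ be the sum of the signs of the points of $T$ with context in $A$, half $i$ and cell $u$. Define
\[
F_t(A;T):=\sum_{u=(\delta,v)\text{ fine}}\frac{\phi(a_u^1,a_u^2)}{\tau_\delta},
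\qquad
\phi(a,a'):=\frac{|a+a'|-|a-a'|}2 .
\]
Each $g\in G_0$ has an unpublished weight, initially $w_{g,1}=1/|G_0|$, which is updated by
\[
f_{g,t}:=\min\bigl\{(F_t(g\cap U_t;S')-L^2)_+,\,n\bigr\},\qquad w_{g,t+1}:=w_{g,t}\,e^{\eta f_{g,t}/n}.
\]
Independently, each $g\in G_0$ raises an alarm with probability $1-e^{-(w_{g,t+1}-w_{g,t})}$. Once $g$ has raised an alarm, all later $f_{g,t}$ vanish.

\paragraph{Output.} After $n$ rounds, output $R_x(v):=\frac1n\sum_t\sum_\delta q_t((\delta,v)\mid x)$.

\subsection{Private information permits coarsening}

\begin{lemma}[Tilted rounding is unbiased]\label{lem:dither}
Condition on $\cH_t$ and $X_t=x\in U_t$, and let $\delta=\delta_t(x)$. Then
\[
\|\E\,e_t(\cdot\mid x)\|_1\le\eps,\qquad\E\|e_t(\cdot\mid x)\|_1\le2\delta .
\]
If $\delta$ is fine, then also $\E|\mu'_t(x)-\mu_t(x)|\le3\tau_\delta/N$.
\end{lemma}

\begin{proof}
We have $\E\mu'=\mu$. Hence $\E|\mu'-\mu|=2s$, $\E Z=0$ and $\E[Z(\mu'-\mu)]=s$. Since $p_\pm(v_\pm-\mu)=\pm p_-p_+\delta$,
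\[
\E\,e_t(u_\pm\mid x)=\pm(p_-p_+\delta-\lambda s).
\]
If $s<\sqrt{\beta\eps}$, then $\lambda=0$ and $\delta=\eps$, and the first two claims are immediate. Otherwise the displayed mean is zero. In that case $\delta\le s$ and $\lambda\le\delta/(4s)$, so $\E\|e_t\|_1\le\delta/2+2\lambda(\delta+2s)\le2\delta$. Finally, if $\delta<\beta$, then $s<\sqrt{2\beta\delta}$ by the choice of $\delta$, so $2s\le3\tau_\delta/N$.
\end{proof}

For each cell $u=(\delta,v)$ we have the identity
\[
q_t\cdot(v-Y)=p_t\cdot(\mu_t-Y)+(q_t-p_t)\cdot(\mu'_t-Y)+e_t .
\]
Multiply by $g(X)$, apply $\E_P$, and sum over $t$. For each scale $\delta$, the three terms on the right give vectors $B^\pub_{g,\delta}$, $B^\priv_{g,\delta}$ and $B^\rnd_{g,\delta}$, indexed by the cells of that scale. By the triangle inequality,
\begin{equation}\label{eq:split}
n\,\Err_P(R;g)\le\sum_\delta\bigl(\|B^\pub_{g,\delta}\|_1+\|B^\priv_{g,\delta}\|_1+\|B^\rnd_{g,\delta}\|_1\bigr).
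\end{equation}

\begin{lemma}[Martingale bounds]\label{lem:martingale}
Except with negligible probability, the following hold for all scales $\delta$. For $g\in G$, each of the three norms in \eqref{eq:split} is $O(Ln\eps)$. For $g\in G_0$, each of $\|B^\priv_{g,\delta}\|_1$, $\|B^\rnd_{g,\delta}\|_1$ and $\|B^\pub_{g,\beta}\|_1$ is $O(L\beta N)$.
\end{lemma}

\begin{proof}
Let $\cK_t\subseteq\cF_t$ be a filtration, and let $\xi_t$ be $\cK_{t+1}$-measurable with $|\xi_t|\le b$. Apply (T1) to $\xi_t^2$ in both filtrations. Except with negligible probability,
\begin{equation}\label{eq:squares}
\sum_t\xi_t^2,\quad\sum_t\E[\xi_t^2\mid\cK_t],\quad\sum_t\E[\xi_t^2\mid\cF_t]
\quad\text{agree up to constant factors and additive }O(b^2L).
\end{equation}
Applying (T1) to $\xi_t$ in both filtrations then gives
\begin{equation}\label{eq:two}
\Bigl|\sum_t\E[\xi_t\mid\cF_t]-\sum_t\E[\xi_t\mid\cK_t]\Bigr|\lesssim\Bigl(L\sum_t\xi_t^2\Bigr)^{1/2}+bL .
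\end{equation}
We use \eqref{eq:two} for every group and cell, and sum over the cells of scale $\delta$ by Cauchy--Schwarz. In each use, $\sum_t\E[\xi_t\mid\cF_t]$ is a coordinate of the vector to be bounded. Let $n_g:=\sum_tg(X_t)\le n$. By \eqref{eq:squares}, $n_g\lesssim LN$ for $g\in G_0$.

\emph{Public part.} The variable $\xi_t=g(X_t)p_t(u\mid X_t)(\mu_t(X_t)-Y_t)$ has mean zero given $\cH_t$. Hence
\[
\|B^\pub_{g,\delta}\|_1\lesssim\sqrt{Ln_g/\delta}+L/\delta .
\]
By \eqref{eq:sizes} this is $O(Ln\eps)$. For $g\in G_0$ and $\delta=\beta$ it is $O(L\beta N)$, since $N\ge\beta^{-3}$.

\emph{Private part.} The variable $\xi_t=g(X_t)(q_t-p_t)(u\mid X_t)(\mu'_t(X_t)-Y_t)$ has mean zero given $(\cH_t,S)$, and $|\xi_t|\le\sqrt{\delta/\beta}$. It is nonzero for at most two cells in each round. Hence
\[
\|B^\priv_{g,\delta}\|_1\lesssim\sqrt{Ln_g/\beta}+L/\sqrt{\beta\delta}.
\]
This is $O(Ln\eps)$. For $g\in G_0$ it is $O(L\beta N)$, since $N\ge\beta^{-3}$ and $N\ge\eps^{-1/2}\beta^{-2}$.

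\emph{Rounding part.} Take $\xi_t=\theta g(X_t)r_t(u)$ and $\cK_t=\cH_t$. By Lemma~\ref{lem:dither}, the quantities $|\E[\xi_t\mid\cH_t]|$ sum to at most $n\eps$ over all rounds and cells. By the same lemma and \eqref{eq:squares}, there are $O(n\delta/\theta+L)$ nonzero messages of scale $\delta$. Using $\theta\le1/\eps$,
\[
\|B^\rnd_{g,\delta}\|_1\lesssim n\eps+\sqrt{Ln\theta}+L\theta/\delta\lesssim Ln\eps .
\]
For $g\in G_0$, take instead $\xi_t=g(X_t)\ind{r_t\ne0}$. Lemma~\ref{lem:dither} gives $\sum_t\E[\xi_t\mid\cH_t]\le2\beta N/\theta$. By \eqref{eq:squares},
\[
\|B^\rnd_{g,\delta}\|_1\le\theta\sum_t\E[\xi_t\mid\cF_t]\lesssim\beta N+\theta L\lesssim L\beta N.\qedhere
\]
\end{proof}

The only terms of \eqref{eq:split} left to bound are $B^\pub_{g,\delta}$ for small groups and fine scales. These are what the audit monitors.

\subsection{The closeness statistic}

Fix $P$, $\cH_t$ and $A\subseteq U_t$ with $P(A)\le\gamma$. Call a sample $T$ \emph{fresh} if it is a Poisson process with the same intensity as $S$, independent of $\cH_t$ given $P$. In a fresh sample the variables $a_u^i$ are independent. Each is a difference of independent Poisson variables, with mean and variance
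\[
d_{t,u}(A):=n\,\E_P[\mathbf 1_A\,p_t(u\mid X)(\mu_t(X)-Y)],\qquad\nu_u:=n\,\E_P[\mathbf 1_A\,p_t(u\mid X)].
\]
Note that $\sum_u\nu_u\le N$. Let $\bar F_t(A)$ be the mean of $F_t(A;T)$ for fresh $T$. We also need the correlation between the true biases and their empirical signs,
\[
\Psi_t(A;T):=\sum_{u=(\delta,v)\text{ fine}}\frac{d_{t,u}(A)\,\sgn(a_u^1)}{\tau_\delta}.
\]

\begin{lemma}[Properties of the statistic]\label{lem:stat}\leavevmode
\begin{enumerate}
\item[(a)] Adding a point to $T$ changes $F_t(A;T)$ by at most $1/\tau$, and only if its context is in $A$.
\item[(b)] For each fine scale $\delta$, we have $\sum_{u\text{ of scale }\delta}|d_{t,u}(A)|\lesssim\beta N(1+\bar F_t(A))$.
\item[(c)] Let $T$ be fresh, and let $D$ be any of $F_t-\bar F_t$, $\bar F_t-F_t$ and $\bar F_t-\Psi_t$. Then $\log\E e^{aD}\lesssim a^2/\rho$ for $0\le a\le\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
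Part (a) holds because $\phi$ is $1$-Lipschitz in each argument.

Consider one cell, and write $a,a',d,\nu$ for $a_u^1,a_u^2,d_{t,u}(A),\nu_u$. By symmetry assume $d\ge0$. Put $\psi_k(a)=\ind{a\ge k}-\ind{a\le-k}$ and $h_k=\E\psi_k(a)$. Since $\Pbb(a=k)\ge\Pbb(a=-k)$ for $k\ge1$, we have $h_1\ge h_2\ge\dots\ge0$. Also $\sum_kh_k=d$ and $\phi(a,a')=\sum_{k\ge1}\psi_k(a)\psi_k(a')$. Therefore
\begin{equation}\label{eq:upperphi}
\E\phi(a,a')=\sum_kh_k^2\le d\,h_1=\E[d\,\sgn a].
\end{equation}
For a lower bound, write $a=a_0+b$, where $a_0$ is symmetric with variance at most $\nu$ and $b\sim\Poi(d)$ is independent. With $M:=1+2\sqrt\nu+d$,
\[
\sum_k(2k-1)h_k=\E\bigl[a|a|-a_0|a_0|\bigr]\le\E[b(2|a_0|+b)]\le dM .
\]
Thus $\sum_{k\le2M}h_k\ge d/2$, and Cauchy--Schwarz gives $\E\phi(a,a')\ge d^2/(8M)$.

(b) Let $z\beta N$ be the sum to be bounded. The last inequality and Cauchy--Schwarz over the cells of scale $\delta$ give
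\[
(z\beta N)^2\lesssim\tau_\delta\,\bar F_t(A)\,\bigl(1/\delta+\sqrt{N/\delta}+z\beta N\bigr).
\]
We claim that $\tau_\delta\max\{1/\delta,\sqrt{N/\delta}\}\le\beta^2N^2$. If $N\delta\le1$, then $\tau_\delta=\sqrt N$, and the claim is $N\ge\delta^{-2/3}\beta^{-4/3}$. If $N\delta>1$, the claim is that $N\ge\delta^{-1/2}\beta^{-2}$ and $N\ge\beta^{-3}$. These follow from the three terms of $N_\star$. Since also $\tau_\delta\le\beta N$, we get $z^2\lesssim\bar F_t(A)(1+z)$, and so $z\lesssim1+\bar F_t(A)$.

(c) The first two cases follow from (a) and (T2), because the points with context in $A$ have total intensity at most $2N$. For the third, \eqref{eq:upperphi} gives $\bar F_t\le\E\Psi_t$. In one cell, $d-d\,\sgn a$ lies in $[0,2d]$. It is nonzero with probability $\Pbb(a\le0)\le e^{-d^2/(2\nu)}$, by the Chernoff bound. It therefore exceeds any $y>0$ with probability at most $e^{-y^2/(8\nu)}$, so after centering it is subgaussian with variance proxy $O(\nu)$. The cells are independent, so $\Psi_t$ has variance proxy $O(N/\tau^2)=O(1/\rho)$.
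\end{proof}

\subsection{The audit protects every small group}

Let $W_t(x):=\sum_{g\in G_0}g(x)w_{g,t}$. The weights $w_{g,t+1}$ are $\cF_t$-measurable, and given $\cF_t$ an active context $x$ stays active with probability $e^{-(W_{t+1}(x)-W_t(x))}$. So $\ind{x\in U_t}e^{W_t(x)}$ is a martingale. The same reasoning applies to a single group. Since $W_1\le1$,
\begin{equation}\label{eq:survive}
\E\bigl[\ind{x\in U_t}e^{W_t(x)}\bigm|P,S'\bigr]\le e,
\qquad
\E\bigl[\ind{g\text{ has no alarm before round }t}e^{w_{g,t}}\bigr]\le e .
\end{equation}
Because $f_{g,t}\le n$ vanishes after an alarm, the second bound gives
\begin{equation}\label{eq:bigw}
\E\bigl[w_{g,t}f_{g,t}\ind{w_{g,t}>L}\bigr]=\negl .
\end{equation}

\begin{lemma}[Soundness of the audit]\label{lem:audit}
Except with negligible probability, $\|B^\pub_{g,\delta}\|_1\lesssim L^5\beta N$ for all $g\in G_0$ and all fine $\delta$.
\end{lemma}

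\begin{proof}
Fix $g$. The $u$th coordinate of $B^\pub_{g,\delta}$ is $\frac1n\sum_td_{t,u}(g\cap U_t)$. By Lemma~\ref{lem:stat}(b), it suffices to prove $\frac1n\sum_t\bar F_t(g\cap U_t)\lesssim L^5$. Let $\bar f_{g,t}$ be the mean of $f_{g,t}$ when $S'$ is replaced by a fresh sample. We have $\bar F_t\le N/\tau\le n$, so Lemma~\ref{lem:stat}(c) with $a=1$ gives $\E(F_t-n)_+=O(1)$ for a fresh sample. Hence $\bar F_t(g\cap U_t)\le L^2+\bar f_{g,t}+O(1)$, and it suffices to prove $\sum_t\bar f_{g,t}\lesssim nL^5$. Let $\cK_t:=\sigma(P,\cH_t)$.

\emph{The observed scores are small.} Put $\xi_t=f_{g,t}\ind{w_{g,t}\le L}$. By the update rule, we always have
\[
\sum_t\xi_t\le(n/\eta)\bigl(\log(L|G_0|)+1\bigr)\le b:=nL/\eta .
\]
Let $\hat\xi_t=\E[\xi_t\mid\cK_t]$. Then $\E[\sum_{t'\ge t}\hat\xi_{t'}\mid\cK_t]\le b$ for every $t$. Conditioning successively,
\[
\E\Bigl(\sum_t\hat\xi_t\Bigr)^k\le k!\sum_{t_1\le\dots\le t_k}\E[\hat\xi_{t_1}\cdots\hat\xi_{t_k}]\le k!\,b^k .
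\]
So $\sum_t\hat\xi_t\le Lb$ except with probability $2e^{-L/2}$. With \eqref{eq:bigw} and Markov's inequality, this gives $\sum_t\E[f_{g,t}\mid\cK_t]\lesssim nL^5$ except with negligible probability.

\emph{The active part of $S'$ is nearly fresh.} Fix $P$ and a value of $\cH_t$. The probability of this history given $(S,S')$ is a product of two factors. One accounts for the stream and the messages, and does not involve $S'$. The other, $\ell(S')$, accounts for the alarms and does not involve $S$. Thus, given $\cK_t$, the law of $S'$ is its Poisson law reweighted by $\ell$.

Add to $S'$ a point $z$ with context $x\in U_t$, keeping the history fixed. Only groups containing $x$ are affected. None of them has raised an alarm, so together they contribute the factor $e^{-(W_t(x)-W_1(x))}$ to $\ell$. By Lemma~\ref{lem:stat}(a), each $\log w_{g',t}$ changes by at most $\eta/\tau$. So $W_t(x)$ changes by at most $2\eta W_t(x)/\tau$, and
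\[
|\ell(S'+z)-\ell(S')|\le\ell(S')\bigl(e^{2\eta W_t(x)/\tau}-1\bigr)\le\ell(S')\bigl(1/\tau+e^{W_t(x)-L/2}\bigr).
\]
The last step considers the cases $W_t(x)\le L$ and $W_t(x)>L$ separately.

Now $f_{g,t}$ is $(1/\tau)$-Lipschitz in $S'$ and depends only on points with context in $g\cap U_t$. Apply the covariance bound in (T2), and divide by the Poisson mean of $\ell$. This gives
\[
\bigl|\bar f_{g,t}-\E[f_{g,t}\mid\cK_t]\bigr|
\le\frac{2n}\tau\sum_{x\in g\cap U_t}P(x)\Bigl(\frac1\tau+e^{-L/2}\,\E[e^{W_t(x)}\mid\cK_t]\Bigr).
\]
The first terms total at most $2N/\tau^2\le2$. The second terms have negligible expectation by \eqref{eq:survive}. Except with negligible probability, $\bar f_{g,t}\le\E[f_{g,t}\mid\cK_t]+3$ for all $t$. Sum over $t$ and take a union bound over $g$.
\end{proof}

\subsection{Few groups raise an alarm}

\begin{lemma}[Miscalibration is information]\label{lem:alarms}
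The expected number $M$ of alarms satisfies $\gamma M\le\pi/2+\negl$.
\end{lemma}

\begin{proof}
By the update rule,
\begin{equation}\label{eq:M}
M\le\sum_t\E\sum_g(w_{g,t+1}-w_{g,t})\le\frac{2\eta}n\sum_t\E\sum_gw_{g,t}f_{g,t}.
\end{equation}
Fix $t$. For $\cA\subseteq G_0$ and $g\in\cA$, let $g^\cA$ be the set of $x\in g\cap U_t$ that lie in at most $L$ members of $\cA$. Put $F(\cA;T):=\sum_{g\in\cA}F_t(g^\cA;T)$, and define $\bar F(\cA)$ and $\Psi(\cA;T)$ in the same way.

\emph{Step 1: Pass to a family with small overlap.} For the analysis only, form $\cA$ by including each $g$ with $f_{g,t}>0$ independently with probability $\min\{1,w_{g,t}/L\}$. By \eqref{eq:bigw},
\[
\E\sum_gw_{g,t}f_{g,t}\le L\,\E\sum_{g\in\cA}f_{g,t}+\negl .
\]
If $k(x)$ members of $\cA$ contain $x$, then $\E[2^{k(x)}\mid\cF_t]\le e^{W_t(x)}$. By \eqref{eq:survive}, the expected number of points of $S'$ with $x\in U_t$ and $k(x)>L$ is at most $2ne\,2^{-L}$. When there are none, $F_t(g^\cA;S')=F_t(g\cap U_t;S')$ for all $g\in\cA$. Since $\sum_gf_{g,t}\le n|G|$ always,
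\begin{equation}\label{eq:pack}
\E\sum_gw_{g,t}f_{g,t}\le L\,\E\max_{\cA\subseteq G_0}\bigl(F(\cA;S')-L^2|\cA|\bigr)+\negl .
\end{equation}

\emph{Step 2: Transfer from the audit sample to the private sample.} Let $\Gamma\ge0$ be the maximum of $D(\cA)-L^2|\cA|/4$ over all $\cA\subseteq G_0$ and the four differences
\[
D(\cA)\in\bigl\{F(\cA;S')-\bar F(\cA),\ \ \pm(F(\cA;S)-\bar F(\cA)),\ \ \bar F(\cA)-\Psi(\cA;S)\bigr\}.
\]
Let $\widehat\cA$ maximize $F(\cA;S)-L^2|\cA|/2$. It is a function of $(\cH_t,S)$. For every $\cA$,
\begin{equation}\label{eq:chain}
F(\cA;S')-L^2|\cA|\le F(\widehat\cA;S)-\tfrac12L^2|\widehat\cA|+2\Gamma\le\Psi(\widehat\cA;S)+4\Gamma .
\end{equation}

\emph{Step 3: The private sample says little where fine scales are used.} Expanding the definition of $\Psi$ gives $\Psi(\widehat\cA;S)=n\,\E_P[\psi(X)(\mu_t(X)-Y)]$ for a function $\psi$ determined by $(\cH_t,S)$. This function vanishes unless $x\in U_t$ and $\delta_t(x)$ is fine, and it satisfies $|\psi(x)|\le L/\tau_{\delta_t(x)}$. Since $(X_t,Y_t)\sim P$ given $\cF_t$, the definition of $\mu_t'$ and the last claim of Lemma~\ref{lem:dither} give
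\begin{equation}\label{eq:signal}
\E\,\Psi(\widehat\cA;S)=n\,\E\bigl[\psi(X_t)(\mu_t(X_t)-\mu'_t(X_t))\bigr]\le\frac{3nL}N\,\Pbb(X_t\in\cX)=\frac{3L\pi}\gamma .
\end{equation}

\emph{Step 4: The history reveals little about the samples.} First suppose that $S$ and $S'$ are fresh, and put $a=\rho/L\ge1/L$. The restrictions of a fresh sample to different contexts are independent, and each context lies in at most $L$ of the sets $g^\cA$. By (T3) and Lemma~\ref{lem:stat}(c) at $aL=\rho\le\tau$, we get $\E e^{aD(\cA)}\le e^{O(a|\cA|)}$. Summing over nonempty families,
\[
\E e^{a\Gamma}\le1+4\sum_{k\ge1}|G|^ke^{-ak(L^2/4-O(1))}=1+\negl .
\]
For the actual samples, (T4) applied conditionally on $P$ gives $a\,\E\Gamma\le I(S,S';\cH_t\mid P)+\negl$.

The stream is independent of $(S,S')$ given $P$. The mutual information is therefore at most the entropy of the messages and alarms. These are described by $(n|G|)^{O(1)}$ indicator bits, one for each possible nonzero message or alarm in each round. A bit with mean $p$ has entropy at most $Lp+\log(1+e^{-L})$. By Lemma~\ref{lem:dither}, the expected number of nonzero messages is at most $2n\beta\pi/\theta=2\rho\pi/\gamma$. Since $\rho\ge1$,
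\begin{equation}\label{eq:leak}
\E\Gamma\le\frac L\rho\cdot L\Bigl(\frac{2\rho\pi}\gamma+M\Bigr)+\negl\le L^2\Bigl(\frac{2\pi}\gamma+M\Bigr)+\negl .
\end{equation}

Combining \eqref{eq:M}--\eqref{eq:leak} gives $M\le22\eta L^3(\pi/\gamma+M)+\negl$. As $22\eta L^3=0.22$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:phase}]
Part (a) follows from \eqref{eq:split} and Lemmas~\ref{lem:martingale} and~\ref{lem:audit}, since there are at most $L$ scales. For (b), $R$ abstains only on groups that raised an alarm, and each of these has mass at most $\gamma$. Apply Lemma~\ref{lem:alarms}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:finish}

\paragraph{Combining phases.} Remain in the setting of Section~\ref{sec:setting}, and define
\[
\mathrm{Loss}(Q,P):=\max\Bigl\{\max_{g\in G}\frac{\Err_P(Q;g)}\eps,\ \max_{g\in G_0}\frac{\Err_P(Q;g)}{\beta\gamma}\Bigr\}.
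\]
Both denominators are at least $1/n$, so the loss is at most $n$. Fix a finitely supported prior on admissible distributions with no mass on $\bot$. Run $k=\lceil\log_2n\rceil$ phases on new data, starting from $\kappa_1\equiv1$.

In phase $j$, replace the context $x$ of each example by $\bot$ with probability $1-\kappa_j(x)$. The resulting distribution $P_j$ is admissible. Given the earlier phases, it has a finitely supported posterior. Apply Proposition~\ref{prop:phase} to this posterior to obtain $R^j$, and set $\kappa_{j+1}(x)=\kappa_j(x)(1-|R^j_x|)$. Finally, let $Q_x=\sum_j\kappa_j(x)R^j_x$, with the remaining mass $\kappa_{k+1}(x)$ placed on the value $0$.

We have $\Err_P(\kappa_jR^j;g)=\Err_{P_j}(R^j;g)$, which is bounded by part (a). By part (b), $\E\sum_xP(x)\kappa_{k+1}(x)\le2/n$. Subadditivity now gives $\E\,\mathrm{Loss}(Q,P)\lesssim L^7$. We cap the number of examples at $10nk$ and output the constant $0$ if more are requested. This happens with probability $e^{-\Omega(n)}$, so the bound is preserved.

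\paragraph{Removing the prior.} Deterministic learners with $10nk$ samples and values in $\eps\mathbb Z\cap[0,1]$ form a compact convex subset of a finite-dimensional space. The expected loss is convex and continuous in the learner and linear in the prior. By convexity, averaging the output of a randomized learner over its coins does not increase its expected loss. The minimax theorem therefore gives one learner with expected loss $O(L^7)$ for \emph{every} admissible $P$ on $\cX\times\{0,1\}$. By Markov's inequality, with probability at least $0.9$ its output satisfies
\begin{equation}\label{eq:core}
\Err_P(Q;g)\lesssim L^7\eps\quad(g\in G),\qquad\Err_P(Q;g)\lesssim L^7\beta\gamma\quad(g\in G_0).
\end{equation}

\paragraph{The general case.} Now let $G$ and $P$ be arbitrary. Replace each context by its vector of group memberships and each label $Y$ by a $\Ber(Y)$ label. This makes the domain finite and preserves the errors of predictors that depend only on that vector. If $\eps>\beta$, replace $\eps$ by $\beta$, which changes $n_\star$ by a constant factor.

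We next cut each group into small pieces. By Chernoff bounds, with probability at least $0.9$, the empirical masses $\hat p_g$ from $O(\gamma^{-1}\log(2|G|))$ separate examples satisfy
\[
P(g)\le2\hat p_g+\gamma,\qquad\hat p_g\le2P(g)+\gamma\qquad(g\in G).
\]
Let $k_g$ be the least power of two that is at least $1+2\hat p_g/\gamma$. Then $P(g)/k_g\le\gamma$, and $k_g\le14P(g)/\gamma$ whenever $P(g)\ge\gamma$. Append to each context an independent uniform index in $[\max_gk_g]$, and cut $g$ into $k_g$ pieces according to the index modulo $k_g$. Let $G_0$ consist of these $O(|G|/\gamma)$ pieces. Each has mass at most $\gamma$.

Run the learner of \eqref{eq:core} for the family $G\cup G_0$, with powers of two $\eps'\le\beta'$ in place of $\eps,\beta$ and with $n=\lceil n_\star(\eps',\beta',\gamma)\rceil$, so that \eqref{eq:sizes} holds. Average its output over the index. With probability at least $0.8$, every $g\in G$ has error $O(L^7\eps')$. Moreover, summing over the pieces of a group with $P(g)\ge\gamma$,
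\[
\Err_P(Q;g)\lesssim k_gL^7\beta'\gamma\lesssim L^7\beta'P(g).
\]
Let $L_0=\log(|G|/(\eps\beta\gamma))$, and take $\eps'$ and $\beta'$ to be the largest powers of two below $\eps/(C_1L_0^7)$ and $\beta/(C_1L_0^7)$. Then $L\lesssim L_0+\log C_1$, so both guarantees hold for a large enough constant $C_1$. The number of samples is $O(nL)=n_\star(\eps,\beta,\gamma)\,L_0^{O(1)}$. \qed

\section{Discussion and Open Problems}

A group family can forbid coarsening only where the learner has little left to learn about the labels. In those places small groups are typically well calibrated already, and the extra cost comes from finding the exceptions. This is why a testing rate appears in the sample complexity of a learning problem.

The main question left open is computational. Our learner is not explicit, and we do not know whether the same rate is possible in time polynomial in $n$ and $|G|$. We have also not optimized the logarithmic factors or the dependence on $\log|G|$.

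Our learner is tuned to one mass threshold $\gamma$. It would be interesting to know whether one predictor can attain the optimal conditional error for all group sizes at once. The spacing $s^2/\beta$ depends on the target error, so our construction does not directly give this. Finally, the mass-weighted guarantee alone can be met by deterministic predictors at the optimal rate \cite{NR}. We do not know whether that remains true for the two guarantees together.

\end{document}
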